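# A Short Proof of the Robust Reduction from Ranking to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that ordering by the number of wins turns a pairwise classifier with regret $r$ into a ranking with AUC regret at most $2r$. This implies the bound $4r$ of Balcan, Beygelzimer, Langford, and Sorkin, and matches the optimal constant obtained afterwards. The regret of a tournament depends only on its degrees, and once draws are allowed, the same degrees are realized by a partial order. Sorting by degree then does nothing except resolve the draws, which at most doubles the regret.

## 1 Introduction

We consider ranking a set of instances with hidden binary labels so that the 0s precede the 1s. The AUC loss of a ranking is the fraction of 0–1 pairs that it puts in the wrong order. One way to rank is to train a classifier to compare two instances, let it judge a round-robin tournament on the test set, and sort by the number of wins.

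Balcan, Beygelzimer, Langford, and Sorkin [BBLS06] showed that the AUC regret of this method is at most four times the regret of the classifier, whatever the dependencies among the examples. Bansal, Coppersmith, and Sorkin [BCS06] lowered the constant to 2, and the theorem was published in that form [BBB+08]. We prove the sharp bound from first principles, for every way of breaking ties.

**Relation to the Earlier Proofs.** The earlier arguments have two stages. The first decomposes the regret over the cuts of an optimal ordering. The second, which holds the difficulty, fixes a cut and bounds the number of pairs misordered by degree in terms of the number misjudged by the classifier. In [BBLS06] this takes Landau's inequalities, a relaxed optimization over degree sequences, and an inductive covering of a staircase by L-shapes. The sharp form of this counting inequality is the subject of [BCS06].

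Our proof needs neither stage. It replaces the classifier's tournament by another with the same regret, against which the ranking can be charged one pair at a time.

**Tournaments with Draws.** The classifier's own tournament does not allow such charging, since a player may be ranked above an opponent who beat it. A draw, worth half a win to each side, removes the obstacle. Among the tournaments with given degrees, one with the most draws has no such upsets. This follows from a result of Avery [A78, A91], and we prove it by a single exchange on a triangle. Our contribution is the observation that the regret theorem follows directly from it. The factor 2 is the cost of rounding $\frac12$ up to $1$.

## 2 Preliminaries

An *AUC problem* is a distribution $D$ over finite sequences $S=((x_1,y_1),\dots,(x_n,y_n))$ of examples in $X\times\{0,1\}$. A pair of examples is *mixed* if its labels differ. We write $m$ for the number of unordered mixed pairs, which must be positive for the AUC to be defined. We write $x^n=(x_1,\dots,x_n)$ and identify $x_i$ with $i$.

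A *tournament* $t$ on $\{1,\dots,n\}$ assigns to all $i\ne j$ values $t(i,j)\in\{0,\frac12,1\}$ with $t(i,j)+t(j,i)=1$. We say that $i$ *beats* $j$ if $t(i,j)=1$, and that they *draw* if $t(i,j)=\frac12$. The *degree* of $i$ is $\deg_t(i)=\sum_{j\neq i}t(i,j)$. An *ordering* is viewed as the tournament in which each element beats all later ones. The *loss* of $t$ is

$$l(t,S)=\frac1m\sum_{i\neq j}\mathbf 1(y_i>y_j)\,t(i,j).$$

For an ordering this is the AUC loss. Let $l(t\mid x^n)=\mathbf E[\,l(t,S)\mid x^n]$.

A *pairwise classifier* is a function $c:X\times X\to\{0,1\}$, where the value 1 means that the first argument should come first. It defines the tournament

$$t_c(i,j)=\tfrac12\bigl(c(x_i,x_j)+1-c(x_j,x_i)\bigr).$$

In [BBLS06] the classifier is taken to name one winner for each pair, so that $t_c(i,j)=c(x_i,x_j)$. We also allow contradictory answers, which count as a draw.

The *induced distribution* $\text{Auc-Train}(D)$ draws $S$ from $D$, picks one of the $2m$ ordered mixed pairs $(i,j)$ uniformly, and outputs $(x_i,x_j)$ with label $\mathbf 1(y_i<y_j)$. (Algorithm 1 of [BBLS06] prints the opposite inequality; we follow the orientation used in its analysis.) If $y_i>y_j$, then $c$ makes $2t_c(i,j)$ errors on the two presentations of this pair. Hence the error rate of $c$ on $\text{Auc-Train}(D)$ is $\mathbf E\,l(t_c,S)$.

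As in the proof in [BBLS06], *regret* is the loss in excess of the best achievable given $x^n$. For a rule $\pi$ that orders each test set, and for a classifier $c$,

$$
\begin{aligned}
r_{\mathrm{AUC}}(\pi,D)&=\mathbf E\Bigl[\,l(\pi\mid x^n)-\min_{\pi^*}l(\pi^*\mid x^n)\Bigr],\\
r(c,\text{Auc-Train}(D))&=\mathbf E\Bigl[\,l(t_c\mid x^n)-\min_{t^*}l(t^*\mid x^n)\Bigr],
\end{aligned}
$$

where $\pi^*$ ranges over orderings and $t^*$ over tournaments. Section 4 explains why these conventions are needed.

## 3 Ordering by the Number of Wins: The Regret Bound

The reduction learns $c$ from the induced binary examples. The algorithm $\text{Degree}(x^n,c)$ then sorts the test set by decreasing $\deg_{t_c}$. Ties may be broken by any rule, random or deterministic.

**Theorem 1.** *For every distribution $D$ and every pairwise classifier $c$,*

$$r_{\mathrm{AUC}}(\text{Degree}(\cdot,c),D)\le 2\,r(c,\text{Auc-Train}(D)).$$

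*Proof.* Fix $x^n$ and an ordering $\pi$ that Degree may output. Put

$$a(i,j)=\mathbf E\bigl[\mathbf 1(y_i>y_j)/m\mid x^n\bigr],\qquad p_i=\mathbf E\bigl[y_i/m\mid x^n\bigr].$$

Since the labels are binary, $a(i,j)-a(j,i)=p_i-p_j$. Thus $a(i,j)=\min\{a(i,j),a(j,i)\}+(p_i-p_j)^+$, where $z^+=\max\{z,0\}$. Multiplying by $t(i,j)$ and summing gives, for every tournament $t$,

$$l(t\mid x^n)=B+R(t),\qquad R(t)=\sum_{i\neq j}t(i,j)\,(p_i-p_j)^+, \tag{1}$$

where $B=\sum_{i<j}\min\{a(i,j),a(j,i)\}$ does not depend on $t$. The function $R$ is nonnegative and vanishes on an ordering by increasing $p_i$. So both minima in the definition of regret equal $B$, and it suffices to show that $R(\pi)\le 2R(t_c)$.

Substituting $(p_i-p_j)^+=p_i-\min\{p_i,p_j\}$ shows that $R$ depends only on the degrees:

$$R(t)=\sum_i p_i\deg_t(i)-\sum_{i<j}\min\{p_i,p_j\}. \tag{2}$$

Lemma 1 below gives a tournament $t$ with the same degrees as $t_c$ in which $t(i,j)\ge\frac12$ whenever $\pi$ puts $i$ before $j$. In other words, $\pi(i,j)\le 2t(i,j)$ for all $i\ne j$. By (1) and then (2),

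$$R(\pi)\le 2R(t)=2R(t_c).$$

Averaging over $x^n$ and the tie-breaking proves the theorem. ∎

It remains to prove the lemma.

**Lemma 1** (after Avery [A78, A91]). *For every tournament there is a tournament $t$ with the same degrees such that $t(i,j)\ge\frac12$ whenever $i\neq j$ and $\deg_t(i)\ge\deg_t(j)$.*

*Proof.* Among the tournaments with the given degrees, let $t$ have the most draws.

Suppose that $i$ beats $j$ and $j$ beats $k$, but $i$ does not beat $k$. Then $t(i,j)=t(j,k)=1$ and $t(k,i)\ge\frac12$. Subtract $\frac12$ from these three values and add $\frac12$ to their reverses. This preserves every degree, creates two draws, and destroys at most one, a contradiction. So "beats" is transitive in $t$.

Consequently, if $j$ beats $i$, then $j$ beats everyone whom $i$ beats, and $i$ loses to everyone to whom $j$ loses. Counting their own game, $j$ has more wins and fewer losses than $i$, so $\deg_t(j)>\deg_t(i)$. This is the contrapositive of the claim. ∎

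Since $B\ge0$, the factor 2 holds for losses as well as regrets. Taking the labels to be deterministic recovers the counting inequality of [BCS06].

## 4 Lower Bounds

The constant 2 is known to be optimal [BBLS06]. For completeness, here is a short example.

*Example 1.* Place an odd number $n\ge3$ of players on a circle, and let each beat the next $(n-1)/2$. Reverse one win of player 1, and make player 1 the only 0. It has strictly the smallest degree, so the AUC regret is 1. It loses $(n+1)/2$ of its $n-1$ games, so the ratio of the two regrets is $2-\frac4{n+1}$.

Section 2 made explicit two conventions that the proof in [BBLS06] uses. Without either one, the theorem fails for every constant. The first is that degrees are computed in a tournament.

*Example 2.* Fix a labeled set, and let $c(x,x')$ be the label of $x'$. This classifier is right on every mixed pair. Yet the raw count $|\{x':c(x,x')=1\}|$ is the same for all $x$, so sorting by it with random tie-breaking has AUC regret $\frac12$.

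The second is that the benchmarks may depend on $x^n$. Suppose instead that they are a single classifier on $X\times X$ and a single ordering of $X$. Theorem 1 still applies if some single classifier is optimal for almost every $x^n$, because the classification regret is then unchanged and the AUC regret can only decrease (compare [AM08]). Some such assumption is necessary.

*Example 3.* Let $X=\{1,2,3,4\}$, and let the wins of $c$ be $1\to2$, $1\to3$, $2\to3$, $2\to4$, $3\to4$, $4\to1$. With probability $\frac12$ the test set is $X$, and 3 is the only 0. For each $j\neq3$, with probability $\frac16$ the test set is $\{3,j\}$, and $j$ is the only 0. Each induced pair has a uniformly random label, so every fixed classifier and every fixed ordering has loss $\frac12$. In particular, $c$ has no regret against fixed classifiers. But Degree has loss $\frac12\cdot\frac56+\frac16=\frac7{12}>\frac12$.

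## 5 Relation to Other Work

Avery [A78, A91] studied score sequences of oriented graphs, which are tournaments whose missing arcs are draws. He showed that every such sequence is realized by a partial order, and that realizations with the fewest arcs are transitive. The extremal choice and the triangle exchange in Lemma 1 come from that work. Joe [J88] proved a continuous analogue: among matrices of win probabilities with given row sums, the one minimizing a strictly convex function summed over the entries is strongly stochastically transitive (see also [AK18]). We are not aware of an earlier application of either result to this reduction.

The numbers $p_i$ express the additivity of pairwise regrets observed in [BBLS06, Lemma 2]. That paper also writes the classifier's cost across a fixed cut in terms of degrees. Identity (2) does the same for the whole regret at once.

Ailon and Mohri [AM08] obtain the constant 1, in expectation, by replacing Degree with randomized QuickSort. Their result concerns a different algorithm and does not bound the regret of Degree. Their analysis uses the fact that the two orientations of a directed triangle have equal bipartite loss, which is a local form of (2).
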